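# The Lowest Error Floor of Invertible Bloom Lookup Tables with $k$ Hash Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Invertible Bloom Lookup Table (IBLT) with $n$ entries and $k$ subtables of $2^s$ cells has an error floor of order $n^{2-k}$. We ask how low the listing failure probability can be when the hash functions, the cell contents and the listing algorithm are all free, while each key keeps $k$ fixed cells of the usual size. We assume that $k\ge3$ is fixed, the keys are random, and the load is a constant below the orientability threshold.

For keys and entries whose lengths exceed $ks$ and $k(k+1)s$ bits by growing margins, the optimum is $\Theta(n^{-(k^2-k-1)})$. It is attained, with efficient listing, by replacing the exclusive OR in each cell with a product over a finite field. For such keys in partitioned tables below the usual peeling threshold, we obtain the optimum with its leading constant for every entry length $\omega s$ with $\omega\ge2k-1$.

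For sets of $b$-bit keys with $(1+\varepsilon)s\le b=O(s)$, we determine the logarithm of the optimum up to a constant factor, using a non-explicit design. In this range the polynomial error floor can be removed exactly when $b\le(k+o(1))s$.

## I. Introduction

The IBLT of Goodrich and Mitzenmacher [1] stores each key-value pair in $k$ cells chosen by hash functions. It accepts any number of insertions and deletions, and a peeling process lists its contents once few enough entries remain. This makes it a standard tool for set reconciliation.

Yugawa and Wadayama [2] analyzed the listing failure probability through stopping sets (SS). With $k$ subtables of $\ell=2^s$ cells, they found an error floor near $\binom n2\ell^{-k}$, caused by two keys that share all their cells. A larger $k$ lowers the floor but worsens the waterfall. For keys of exactly $ks$ bits they proposed SS avoiding hash functions, which exclude such pairs, and they suggested that good designs could lower the floor at no cost in the waterfall. This raises the question of how low the floor can go for a given $k$ and key length.

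Later work improves reliability in several ways. The tables of [3], [4] list every set up to a prescribed size. Fleischhacker et al. [5] stack many tables, and Belazzougui, Kucherov and Walzer [6] add a BCH stash. Klausen, Pagh and Walzer [7] reach failure probability $n^{-\gamma}$ with update time $O(\gamma)$ in nearly optimal space. They show that peeling-based sketches cannot improve this dependence on $\gamma$, and they suspect a more general barrier. Xu et al. [8] study the best load of sketches whose keys have fixed write locations, and show that errors are unavoidable for large universes. To our knowledge, the least failure probability in that model has not been determined.

This paper gives three asymptotic results for fixed $k\ge3$, random keys and constant load.

1. **Long entries.** Suppose that the key and entry lengths exceed $ks$ and $k(k+1)s$ by growing margins. At every load below the orientability threshold, the optimum is $\Theta(n^{-(k^2-k-1)})$. For $k=3$ the floor drops from $n^{-1}$ to $n^{-5}$ without enlarging the cells. The *product table* that attains this keeps constant-time updates and essentially linear-time listing, counted in field operations.
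2. **Exact asymptotics.** For partitioned tables below the peeling threshold, with keys as above and entries of $\omega s$ bits, $\omega\ge2k-1$, the optimum is $(1+o(1))\binom n{t+1}\ell^{-kt}$, where $t=\lfloor k\omega/(\omega-k)\rfloor$. When $t>k$, our matching design lists by exhaustive search.
3. **Disappearance of the floor.** For sets of $b$-bit keys with $(1+\varepsilon)s\le b=O(s)$, below the orientability threshold, we find the logarithm of the optimum up to a constant factor. The length $b=ks$ singled out in [2] is the critical one. The optimum is polynomial above it, quasi-polynomial at it, and stretched exponential below it. The design fixes some parameters by the probabilistic method.

By the first result, failure probability $n^{-\gamma}$ needs only $O(\sqrt\gamma)$ cells per update, so the peeling barrier of [7] does not extend to all tables. The sketch of [7] has other strengths that we do not match, such as support for multisets and explicit hashing. A stash as in [6], combined with Lemma 1 below, would also give a quadratic exponent, but only about $k^2/8$.

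We use several known ideas. Evaluations of characteristic polynomials come from Minsky, Trachtenberg and Zippel [9], and [8] uses truncated characteristic polynomials in enlarged cells that are decoded one at a time. Our cells hold one evaluation each and are decoded jointly. Code-based cell contents appear in [4]. The obstruction of $k+1$ keys in $k$ cells is familiar from cuckoo hashing [10]. The lower bound in Section V is a cell sampling argument in the manner of [11]. Spatial coupling for hashing is due to Walzer [12].

Section II fixes the model and bounds the size of stopping sets. Section III proves a lower bound for long keys, and Section IV matches it. Section V treats short keys.

## II. Preliminaries

### A. Designs

The table has $m=k\ell$ cells, divided into $k$ subtables of $\ell=2^s$ cells. An *entry* $\xi=(x,y)$ consists of a $b$-bit key and an $a$-bit value. Sets correspond to $a=0$. We write $w=a+b$, $q=2^w$ and $U=2^b$.

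A *design* consists of the following parts.

- An *address map* assigns to each key a set of $k$ cells, called its address. An entry is *hashed to* these cells. A set of entries *touches* the union of their addresses.
- Each cell holds a counter and a $W$-bit data field. The counter is the number of stored entries hashed to the cell. The data field is an arbitrary function of the set of these entries. Unless stated otherwise, $W=w$.
- An arbitrary listing algorithm tries to recover the stored entries from the table.

The design may use public randomness. As usual, hash functions are not counted as table space. A design is *partitioned* if every address has one cell in each subtable. The conventional IBLT is a partitioned design whose data field is the exclusive OR of the entries. Our class is essentially the fixed-support canonical model of [8].

A *stopping set* is a set of entries such that no cell receives exactly one of them. Peeling repeatedly removes an entry that is alone in some cell. It leaves the largest stopping set, which we call the *core* and denote by $R$.

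### B. Probabilistic Model

We fix $k\ge3$ and a load $c>0$, put $n=\lfloor cm\rfloor$, and let $s\to\infty$. Implied constants may depend on all fixed parameters. The stored set $S$ has $n$ uniformly random distinct keys with independent uniform values, and it is independent of the design.

The listing failure probability $P_f$ is the probability that the output differs from $S$. Its infimum over all designs is $P^*$, and its infimum over partitioned designs is $P^*_{\rm part}$. By averaging, it suffices to prove lower bounds for deterministic designs.

Our upper bounds do not use the distribution of the values. They therefore hold for every fixed input if the keys first pass through a uniformly random bijection.

### C. Hash Functions and Stopping Sets

Let $G(x)=x+(1-x)\ln(1-x)$, so that $G'(x)=-\ln(1-x)$. The peeling and orientability thresholds are
$$c_k=\inf_{0<x<1}\frac{G'(x)}{kx^{k-1}},\qquad c_k^*=\inf_{0<x<1}\frac{G(x)}{x^k}.$$
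For example, $c_3\approx0.818$ and $c_3^*\approx0.918$. For $b\ge ks$ we use two partitioned address maps.

The *plain map* cuts the first $ks$ bits of the key into $k$ cell indices. For $b=ks$, this is the SS avoiding hash function of [2].

The *coupled map* has constants $\Gamma<L$, both powers of two. Each subtable is cut into $L$ equal segments. The first $k\log_2(\Gamma\ell/L)$ bits of the key give $k$ offsets. The remaining bits, reduced modulo $L-\Gamma+1$, give a position $p\in\{1,\dots,L-\Gamma+1\}$. In each subtable, the corresponding offset selects a cell within segments $p,\dots,p+\Gamma-1$.

For both maps there is a constant $K$, with $K=1$ for the plain map, such that
$$\text{each address belongs to at most } KU\ell^{-k}\text{ keys.}\tag{1}$$
It follows that, for fixed $j$ and $v$,
$$\mathbb E\,\#\{A\subseteq S:\ |A|=j,\ A\text{ touches exactly }v\text{ cells}\}=O(n^jm^v\ell^{-kj})=O(\ell^{\,v-(k-1)j}).\tag{2}$$

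The next lemma combines standard arguments: density evolution [14], threshold saturation [12], [13], and the concentration argument of [6]. We include a proof for the form needed here.

**Lemma 1 (Size of the core).** *Let $b\ge ks$. Use the plain map with $c<c_k$, or the coupled map with $c<c_k^*$ and suitable $\Gamma,L$. There is a constant $C_1$ such that, uniformly in $j\ge1$,*
$$\Pr[|R|\ge j]\le4\,(C_1j/\ell)^{(k/2-1)j}+e^{-\Omega(\ell)}.\tag{3}$$

(Proof) Independent uniform keys are distinct with probability $1-O(n^2/U)=1-o(1)$. We may therefore assume independent keys at the cost of a factor 2.

A stopping set of size $j\le\ell$ lies within $v=\lfloor kj/2\rfloor$ cells. By (1), one exists with probability at most
$$\binom nj\binom mv\left(Kv^k\ell^{-k}\right)^j\le(C_1j/\ell)^{(k/2-1)j}.$$
For a small constant $\delta>0$, these bounds decrease by a factor of at least 2 with each step up to $j=\delta\ell$. It remains to show that $\Pr[|R|\ge\delta\ell]=e^{-\Omega(\ell)}$.

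We first show that the limiting probability that an entry survives $r$ parallel rounds of peeling tends to zero as $r\to\infty$. Up to $o(1)$ in total variation, its neighborhood of depth $r$ is a Poisson tree. For the plain map, the survival probability is $x^k+o(1)$, where $x$ is the $r$-th iterate of $x\mapsto1-e^{-kcx^{k-1}}$ from $x=1$. The iterates tend to zero because $c<c_k$.

For the coupled map, fix $c'\in(c,c_k^*)$ and put $\kappa=kc'$. Each position has probability at most $1/(L-\Gamma+1)+(\Gamma/L)^k$. Given $\Gamma$, choose $L$ so large that this is at most $c'/(cL)$. A cell then receives on average at most $\kappa/\Gamma$ entries from each position. An entry at position $p$ survives with probability at most $y_p^k+o(1)$, where we iterate
$$y_p=\frac1\Gamma\sum_{i=p}^{p+\Gamma-1}x_i,\qquad G'(x_i^{\rm new})=\frac\kappa\Gamma\sum_{p=\max(1,i-\Gamma+1)}^{i}y_p^{k-1}\qquad(i,p\ge1)$$
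from $x_i=1$. Extending the chain infinitely to the right, as we have done, only increases the bound.

The iterates decrease to a fixed point $(x_i)$ that is nondecreasing in $i$. Put $x_0=0$ and $x_\infty=\lim_i x_i$. Since $G'(x_{i+1})-G'(x_i)\le\kappa/\Gamma$, comparison of sums with integrals gives
$$G(x_\infty)-\frac\kappa\Gamma\le\sum_{i\ge0}G'(x_i)(x_{i+1}-x_i)=\kappa\sum_{p\ge1}y_p^{k-1}(y_{p+1}-y_p)\le c'x_\infty^k.$$
Thus $(c_k^*-c')x_\infty^k\le\kappa/\Gamma$. On the other hand, $x_\infty\le G'(x_\infty)=\kappa x_\infty^{k-1}$, so either $x_\infty=0$ or $x_\infty\ge\kappa^{-1/(k-2)}$. For large $\Gamma$, only $x_\infty=0$ is possible.

For either map, choose a constant $r$ such that at most $\delta\ell/4$ entries survive $r$ rounds in expectation. Now let peeling use only cells whose initial counter is at most a constant $D_0$. For large $D_0$, the Poisson approximation shows that at most $\delta\ell/2$ entries survive in expectation. The survivors contain $R$. Changing one key changes their number by at most a constant, because the change travels at most $r$ steps through cells of bounded degree. McDiarmid's inequality completes the proof. □

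## III. Lower Bound on Listing Failure Probability

Entries with a common address can affect only $kW$ data bits. Given that address, each of them still carries about $w-ks$ bits of information. The following theorem shows that no address map, balanced or not, escapes this obstruction.

**Theorem 1 (Lower bound for long keys).** *Fix $t\ge1$. Suppose that $b-ks\to\infty$ and $(t+1)(w-ks)-kW\to\infty$. Then every design satisfies*
$$P_f\ge(1-o(1))\binom n{t+1}M^{-t},$$
*where $M=\ell^k$ for partitioned designs and $M=\binom mk$ in general.*

(Proof) There are $M$ possible addresses. Call the set of keys with a given address a *fiber*. The average fiber size is $Q=U/M$, which tends to infinity.

We form disjoint *blocks* of keys. Discard the fibers of size below $Q/2$. Keep each fiber of size between $Q/2$ and $4Q$ as one block. Split each larger fiber into blocks of size between $2Q$ and $5Q$.

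A fiber of size $xQ$ contributes at least $(t+1)x-t$ to the sum $\sum_\beta(|\beta|/Q)^{t+1}$ over blocks. For a discarded fiber, this bound is not positive. For a fiber kept whole, it follows from the convexity of $x^{t+1}$. For a split fiber, the contribution is at least $2^tx\ge(t+1)x$. Summing over all $M$ addresses gives a total of at least $M$. Together with $|\beta|\le5Q$, this yields
$$M^{-t}\le\sum_\beta(|\beta|/U)^{t+1}\le5^tM^{-t}.\tag{4}$$

Let $E_\beta$ be the event that exactly $t+1$ stored keys lie in $\beta$. Since $|\beta|\to\infty$ and $n|\beta|/U\to0$, we have, uniformly in $\beta\ne\beta'$,
$$\Pr[E_\beta]=(1+o(1))\binom n{t+1}(|\beta|/U)^{t+1},\qquad\Pr[E_\beta\cap E_{\beta'}]\le(1+o(1))\Pr[E_\beta]\Pr[E_{\beta'}].$$
By (4), $\sum_\beta\Pr[E_\beta]=O(\ell^{\,t+1-kt})=o(1)$. Hence exactly one $E_\beta$ occurs with probability at least $(1-o(1))\binom n{t+1}M^{-t}$.

Condition on this event, on the block $\beta$, and on all entries whose keys are outside $\beta$. The other $t+1$ entries are uniform over
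$$\binom{|\beta|}{t+1}2^{a(t+1)}=\Omega\!\left(2^{(t+1)(w-ks)}\right)$$
possibilities. All counters are now fixed, and only $k$ data fields can vary. The listing algorithm is therefore correct on at most $2^{kW}$ possibilities, which is a vanishing fraction. □

*Remark.* In a conventional IBLT, two entries with a common address affect the data fields only through their exclusive OR. For $t=1$ we may thus replace $2^{kW}$ by $2^w$ in the last step. If $b-ks\to\infty$ and $w-2ks\to\infty$, the floor $\Omega(n^{2-k})$ consequently survives every change of hash functions and listing algorithm. The cell contents must change.

## IV. Matching Upper Bounds

### A. Product Table and its Operations

Identify the entries with the elements of $\mathbb F_q$. For each cell $i$, independently choose a point $\theta_i$ uniformly among the entries that are *not* hashed to $i$. By (1), there are at least $q/2$ choices for large $s$. The point is a hash value of the cell index and is not stored. The data field of cell $i$ is
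$$\Pi_i=\prod_{\xi\in S\text{ hashed to }i}(\theta_i-\xi).$$

Insertion multiplies $k$ data fields by nonzero factors, and deletion divides by them. A cell with counter one reveals its entry as $\theta_i-\Pi_i$. Retrieval and peeling therefore work as in the conventional table.

We will use the following observation. Let $A$ and $B$ be fixed disjoint sets, each with exactly $r_i\ge1$ entries hashed to cell $i$. Their products in that cell are values of distinct monic polynomials of degree $r_i$, so
$$\Pr[\text{the two products agree in cell }i]\le2r_i/q.\tag{5}$$
These events are independent for different cells.

The listing algorithm is as follows.

1. Peel, and read the size $r$ of the core from the counters. Stop if $r=0$, and declare failure if $r>4k$.
2. For each tuple of addresses $(u_1,\dots,u_r)$ that agrees with the remaining counters, form the system
$$\prod_{h:\ i\in u_h}(\theta_i-X_h)=\Pi_i\qquad\text{for all nonempty cells }i.\tag{6}$$
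Find all its solutions in $\mathbb F_q^r$ at which the Jacobian has rank $r$.
3. Keep the solutions in which the $X_h$ are distinct and each $X_h$ has address $u_h$. If they form exactly one set, output it together with the peeled entries. Otherwise declare failure.

Step 2 involves boundedly many systems of bounded size and degree. For each $r\times r$ minor $J$ of the Jacobian, adjoin a variable $Z$ and the equation $ZJ=1$. Every solution of the enlarged system over the algebraic closure is isolated, so there are finitely many.

Gröbner basis elimination, whose degree bounds do not depend on the field [15], then gives a nonzero univariate polynomial of bounded degree for each $X_h$ in $O(1)$ field operations. Berlekamp's trace algorithm [16] finds its roots in $O(w^2)$ field operations. Listing thus takes $O(m+w^2)$ field operations in the worst case.

**Theorem 2 (Error floor of the product table).** *Let $b\ge ks$ and $a\ge0$, and choose the address map and load as in Lemma 1. The product table satisfies*
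$$P_f\le K^k\binom n{k+1}\ell^{-k^2}+O(\ell^{\,k-k^2}).\tag{7}$$

(Proof) By (3), the probability that $|R|>4k$ is $O(\ell^{-2k(k-2)})=O(\ell^{k-k^2})$.

Next, suppose that some $j\le4k$ stored entries touch $v<j$ cells. If $v=k$, then $k+1$ keys share an address. By (1), the probability of this is at most the first term of (7). If $v\ge k+1$, then
$$(k-1)j-v\ge(k-2)v+k-1\ge k^2-3\ge k^2-k,$$
so (2) bounds the probability by $O(\ell^{k-k^2})$.

Now condition on a set $S$ for which none of these events occurs. Only the points $\theta_i$ remain random. The true core solves one of the systems (6). The algorithm can therefore fail in only two ways.

*The Jacobian at the true core has rank below $r$.* After scaling each row by a nonzero factor, its element in row $i$ and column $\xi$ is $1/(\theta_i-\xi)$ if $\xi$ is hashed to $i$, and zero otherwise. Consider a kernel vector $(z_\xi)$ whose support $A\subseteq R$ has $j\ge1$ entries and touches $v$ cells. Up to scaling, there are at most $q^{j-1}$ vectors with this support. In each of the $v$ cells we need
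$$\sum_{\xi\in A\text{ hashed to }i}\frac{z_\xi}{\theta_i-\xi}=0.$$
The poles are distinct, so the left side is a nonzero rational function of $\theta_i$ with fewer than $j$ zeros. A kernel vector with support $A$ thus exists with probability $O(q^{j-1-v})$.

*Another set $R'$ has the same table as $R$.* Put $A=R\setminus R'$ and $B=R'\setminus R$. The counters agree, so $A$ and $B$ have the same size $j\ge1$ and touch the same $v$ cells. By (1), there are $O((q\ell^{-k})^j)$ choices of $B$ for a given $A$. By (5), one of them has the same products as $A$ with probability $O(\ell^{-kj}q^{j-v})$.

In both cases $v\ge j$ and $q\ge\ell^k$. The probability charged to $A$ is therefore $O(\ell^{-k(v-j+1)})$. Multiplying by (2) gives a power of $\ell$ with exponent
$$v-(k-1)j-k(v-j+1)=j-(k-1)v-k\le-(k-2)v-k\le k-k^2,$$
where we used $v\ge k$. There are boundedly many pairs $(j,v)$, and (7) follows. □

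Theorem 1 with $t=k$ shows that this bound is optimal for long entries.

**Corollary 1 (Optimal error floor).** *Suppose that $b-ks\to\infty$ and $w-k(k+1)s\to\infty$. If $c<c_k^*$, then*
$$P^*=\Theta\!\left(n^{-(k^2-k-1)}\right).$$
*If $c<c_k$, then $P^*_{\rm part}=(1+o(1))\binom n{k+1}\ell^{-k^2}$. The product table attains both bounds.*

| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Conventional floor | $n^{-1}$ | $n^{-2}$ | $n^{-3}$ | $n^{-4}$ |
| Optimal floor for long entries | $n^{-5}$ | $n^{-11}$ | $n^{-19}$ | $n^{-29}$ |

### B. Set Reconciliation

To compare two sets, we subtract the counters and divide the products. Common keys cancel, and each remaining key carries a sign. A counter of $\pm1$ no longer certifies a single key, so we add the customary checksum [1].

**Corollary 2 (Set reconciliation).** *In Theorem 2 let $a=0$. Add to each cell the exclusive OR of independent random $k^2s$-bit hash values of its keys. A symmetric difference of $n$ random keys can then be listed, with signs, with failure probability bounded by (7) and in $O(m+w^2)$ operations. If $b/s\to\infty$, this order of failure probability is optimal for the enlarged cells.*

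(Proof) A cell with counter $\sigma=\pm1$ proposes the key $\theta_i-\Pi_i^\sigma$, which we accept if the checksum agrees. We stop after at most $n$ removals.

Error-free peeling is independent of the checksum hash and makes $O(m)$ tests. Each test errs with probability at most $\ell^{-k^2}$. The same bound holds for the event that a given nonempty cell ends with checksum zero. Except with probability $O(\ell^{1-k^2})$, we therefore reach the core and know its cells. We declare failure if there are more than $4k^2$ of them.

For $r=1,\dots,4k$ in turn, run Steps 2 and 3 over all signs and all addresses within these cells, clearing denominators in (6). Stop at the first $r$ for which a solution is kept. The Jacobian at the true core changes only by row scalings and column signs.

A competing signed set has $|R'|\le|R|$. Hence $A=R\setminus R'$ is nonempty and $B=R'\setminus R$ satisfies $|B|\le|A|=j$. There are again $O((q\ell^{-k})^j)$ choices of $B$. In each cell touched by $A$, the quotient of the two signed products is a nonconstant rational function of $\theta_i$ of bounded degree. It equals one with probability $O(1/q)$. All estimates in the proof of Theorem 2 thus remain valid.

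Optimality follows from Theorem 1 with $t=k$ and $W=b+k^2s$, by taking one of the two sets to be empty. □

### C. Entries of Intermediate Length

When $w\le k(k+1)s$, the address reveals so much of an entry that $k$ cells can separate more than $k$ entries. The bound of Theorem 1 is still attained.

**Theorem 3 (Exact asymptotics).** *Let $c<c_k$ and $b-ks\to\infty$. Let $w=\omega s$ for a constant $\omega\ge2k-1$, and put $t=\lfloor k\omega/(\omega-k)\rfloor$. Then*
$$P^*_{\rm part}=(1+o(1))\binom n{t+1}\ell^{-kt},\qquad P^*=\Theta\!\left(n^{-((k-1)t-1)}\right).$$

(Proof) The lower bounds follow from Theorem 1. Put $\eta=\omega-k$, $D=\eta s$ and $E=(k-1)t-1$.

Use the plain map, and write an entry as $(u,z)$ with address $u$ and remainder $z\in\mathbb F_{2^D}$. Let
$$H(z)=(z,z^3,\dots,z^{2t-1})\in\mathbb F_2^{tD}.$$
By the BCH bound, the values of $H$ at any $2t$ or fewer distinct nonzero points are linearly independent over $\mathbb F_2$.

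We have $tD\le kw$. For each address $u$, independently choose a uniform injective linear map $\Lambda_u:\mathbb F_2^{tD}\to\mathbb F_2^{kw}$ and a uniform vector $o_u\in\mathbb F_2^{kw}$. To insert $(u,z)$, cut $\Lambda_uH(z)+o_u$ into $k$ blocks and add them to the $k$ cells of $u$. The listing algorithm searches for the unique set that fits the table and has at most $t$ entries per address.

Some address receives more than $t$ entries with probability at most $\binom n{t+1}\ell^{-kt}=\Theta(\ell^{-E})$. By (3), there is a constant $r_0$ with $\Pr[|R|>r_0]=o(\ell^{-E})$. We show that failure outside these two events has probability $o(\ell^{-E})$.

Fix $S$ outside these events. Let $S'\ne S$ have the same counters and at most $t$ entries per address. Put $A=S\setminus S'$ and $B=S'\setminus S$. These sets have the same size $j$ and touch the same $v$ cells. For a given $A$, the counters leave at most $(j!)^{k-1}2^{Dj}$ choices of $B$.

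For each address $u$ occurring in $A\cup B$, let $Y_u\in\mathbb F_2^{kw}$ be the total contribution of its at most $2t$ entries in $A\cup B$. If their number is odd, $Y_u$ is uniform because of $o_u$. If it is even, the BCH bound shows that $Y_u$ is uniform among the nonzero vectors.

If $v=k$, there is only one address and the number is even, so the two tables differ. In general, the $Y_u$ are independent, and the linear map from $(Y_u)$ to the $v$ data fields is onto. The tables therefore agree with probability at most
$$(1-q^{-k})^{-2n}q^{-v}\le2q^{-v}.\tag{8}$$

*Large $j$.* Distinct peeled entries are removed through distinct cells, so $v\ge j-r_0$. Since $\binom nj(j!)^{k-1}\le n^{(k-1)j}$ and $2^D/q=\ell^{-k}$, the sizes $j>j_0$ contribute at most
$$2q^{r_0}\sum_{j>j_0}\left(n^{k-1}\ell^{-k}\right)^j.$$
This is $o(\ell^{-E})$ for a sufficiently large constant $j_0$.

*Bounded $j$.* Write $v=k+i$ with $i\ge1$. By (2) and (8), the pair $(j,v)$ contributes $O(\ell^{-g})$, where
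$$g=(k-1)j-v+\max(0,\ \omega v-\eta j).$$
If $j\ge t+i+1$, then $g\ge(k-1)j-v\ge E+(k-2)i$. If $j\le t+i$, then $\eta\ge k-1$ and $\eta t\le\omega k$ give
$$g\ge(k-1-\eta)(t+i)+(\omega-1)(k+i)\ge(k-1)t-k+(2k-2)i\ge E+k-1.$$
In both cases $g\ge E+1$, which completes the proof. □

For $k=3$, the optimal exponent is $5$ when $\omega>12$. It rises to $7$, $9$, $11$ and $13$ as $\omega$ falls to $12$, $7.5$, $6$ and $5.25$.

## V. Short Keys and Disappearance of the Error Floor

The quantity $k\omega/(\omega-k)$ diverges as $\omega$ decreases to $k$. This section shows that, for sets, the polynomial floor does vanish at that point. Define
$$\lambda=\frac{2^{b-ks}}s,\qquad\Delta=\begin{cases}s\,\lambda^{-1/(k-1)},&\lambda\le1,\\[2pt] s/\log_2(2\lambda),&\lambda\ge1.\end{cases}$$

**Theorem 4 (Optimal failure probability for short keys).** *Let $a=0$ and $c<c_k^*$. Fix $\varepsilon\in(0,1)$. Uniformly for $(1+\varepsilon)s\le b\le s/\varepsilon$,*
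$$\log(1/P^*)=\Theta(s\Delta).$$
*This order is attained by a product table with suitably fixed points $\theta_i$ and address map. Its listing takes $O(m)$ expected operations, where field operations and evaluations of the hash functions and their inverses have unit cost.*

(Proof) In the stated range,
$$\varepsilon\le\Delta\le s^2\ell^{\,1-\varepsilon/(k-1)}.\tag{9}$$

*Lower bound.* Take any design and an integer $v\le\ell$. A random set of $kv$ cells contains a given address with probability $\binom{kv}k/\binom mk\ge(v/m)^k$. Hence some $kv$ cells contain the addresses of at least $\lambda s(v/k)^k$ keys. Select $N$ of these keys, and suppose that $j\le n$ satisfies
$$\binom Nj>2^{2bkv}.\tag{10}$$

Fix any $n-j$ stored keys outside the selection, and complete them with $j$ selected keys. Each of the $kv$ cells has at most $(j+1)2^b\le2^{2b}$ possible states, and the other cells are fixed. By (10), at least one completion is listed incorrectly. Therefore
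$$P_f\ge\binom{U-N}{n-j}\Big/\binom Un\ge\left(1-\frac N{U-n}\right)^nU^{-j}.\tag{11}$$

Let $C_0=\lceil3k/\varepsilon\rceil$, so that $C_0s>2bk$, and let $\lambda_0$ be a large constant.

- If $\lambda\le\lambda_0$, take $v=\lceil(2C_0k^k/\lambda)^{1/(k-1)}\rceil$, $j=C_0sv$ and $N=2j$. Enough keys are available, and $\binom Nj\ge2^j$ gives (10).
- If $\lambda>\lambda_0$, take $v=1$, $N=\lceil\lambda s/k^k\rceil$ and $j=\lceil2C_0s/\log_2\lambda\rceil$. Then $j\le s$ and $N/j\ge\sqrt\lambda$, so $\binom Nj\ge\lambda^{j/2}$ gives (10).

In both cases $v\le j=O(\Delta)=o(\ell)$, $N=o(U)$ and $Nn/U=O(j)$. Thus (11) gives $P_f\ge2^{-O(s\Delta)}$.

*Upper bound.* If $b\ge ks$, use an address map from Lemma 1. If $b<ks$, first apply a uniformly random injection $\iota:\{0,1\}^b\to\{0,1\}^{ks}$, and then such a map. The products are still taken in $\mathbb F_{2^b}$. The bound (3) holds on average over $\iota$. Put $\gamma=\varepsilon/(8k)$.

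*Step 1: few keys lie within a set of cells.* Let $N(T)$ be the number of keys in the universe whose address lies within a set $T$ of $v$ cells. We claim that, for a constant $C_2\ge1$ and with probability $1-o(1)$,
$$N(T)\le\max(\gamma sv,\ C_2\lambda sv^k)\qquad\text{for all }T.\tag{12}$$

For $b\ge ks$, this follows from (1). Otherwise $N(T)$ is hypergeometric with mean $\mu\le K\lambda sv^k$, and $\Pr[N(T)\ge z]\le(e\mu/z)^z$ for $z\ge e\mu$. A given $T$ thus violates (12) with probability at most $(eK/C_2)^{\gamma sv}\le m^{-2v}$, if $C_2$ is large. A union bound proves the claim. The same tail bound shows that, with probability $1-o(1)$, no cell receives half of the universe, so (5) applies. Assume both properties in the next two steps.

*Step 2: few small sets lie within a set of cells.* We claim that, for a small constant $\rho\in(0,1)$ and $d=\lfloor\rho\Delta\rfloor$,
$$\text{at most }2^{\gamma sv}\text{ sets of at most }d\text{ keys lie within }T.\tag{13}$$

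This is immediate if $d=0$ or $N(T)\le\gamma sv$. Otherwise (12) gives $\lambda v^{k-1}>\gamma/C_2$. Put $y=sv/\Delta$.

If $\lambda\le1$, then $y=v\lambda^{1/(k-1)}$ and $\lambda sv^k=\Delta y^k$. If $\lambda\ge1$, then $y=v\log_2(2\lambda)\ge1$ and $\lambda sv^k\le\Delta y^k2^y$. In both cases $y$ is bounded below by a positive constant, and $N(T)\le C_2\Delta y^k2^y$.

The number of sets is at most $(e(1+N(T)/d))^d$, which increases with $d$. Its binary logarithm is therefore at most
$$\rho\Delta\log_2\!\big(e(1+C_2y^k2^y/\rho)\big).$$
For small $\rho$, this is at most $\gamma\Delta y=\gamma sv$, uniformly in $y$. This proves (13).

*Step 3: all small sets have different tables.* Suppose that two distinct sets of size at most $d$ have the same table. Removing their common keys leaves disjoint nonempty sets $A,B$ with the same table. They touch the same set $T$ of $v$ cells.

We have $|A|\le C_2sv$. If $sv\ge\Delta$, this follows from $|A|\le d$. If $sv<\Delta$, then $\lambda v^{k-1}<1$ and it follows from (12).

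The counters $r_i$ of $A$ sum to $k|A|$. By (5) and the inequality of arithmetic and geometric means, all products agree with probability at most $(2kC_2s/2^b)^v$. By (13), some such pair exists with probability at most
$$\sum_{v\ge1}\left(m\cdot2^{2\gamma s}\cdot\frac{2kC_2s}{2^b}\right)^v=o(1),$$
because $b\ge(1+\varepsilon)s$ and $2\gamma<\varepsilon$. We can thus fix the points $\theta_i$ so that all sets of at most $d$ keys have different tables.

*Step 4: listing.* Peel first. If the core has size $j\le d$, try all sets of $j$ keys within the nonempty cells. By Step 3, this recovers the core.

There are at most $kj/2$ nonempty cells. We find the keys within them by inverting the address map at $O(j^k)$ addresses. By (13), the whole search costs $O(j^k\ell^{\varepsilon j/16})$ operations.

Since $(k/2-1)/(k-1)\ge1/4$, the bounds (3) and (9) give, for large $s$,
$$\Pr[|R|\ge j]\le\ell^{-\varepsilon j/5}\qquad(1\le j\le d+1).$$
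The expectation of the cost bound is therefore $o(1)$, and
$$\Pr[|R|>d]\le\ell^{-\varepsilon(d+1)/5}=2^{-\Omega(s\Delta)}.$$

For $b<ks$, these two quantities are averages over $\iota$. By Markov's inequality, some $\iota$ has the properties of Step 1 and keeps both within three times their averages. Fix this $\iota$, and then fix the points as in Step 3. □

For $b=\alpha s$ with constant $\alpha>1$, Theorem 4 reads
$$\log(1/P^*)=\begin{cases}\Theta(\log n),&\alpha>k,\\[2pt]\Theta\big((\log n)^{2+1/(k-1)}\big),&\alpha=k,\\[2pt]\Theta\big(n^{(k-\alpha)/(k-1)}(\log n)^{2+1/(k-1)}\big),&1<\alpha<k.\end{cases}$$

More generally, within the range of the theorem, $P^*$ is smaller than every inverse polynomial exactly when $\limsup b/s\le k$. For $b=ks$ and $c<c_k$, the optimal order of $\log(1/P_f)$ is attained with the hash functions of [2] unchanged.

Peeling alone cannot reach this boundary. For $\alpha>k/2$, any $2^{\alpha s}$ addresses contain a nonempty subfamily of bounded size that covers each cell an even number of times [17]. Its keys form a stopping set, and they are all stored with probability $n^{-O(1)}$. Thus, for $k/2<\alpha\le k$, peeling has a polynomial floor under every address map, whereas the table of Theorem 4 has none.

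## VI. Conclusion

For long keys and entries, the error floor $n^{2-k}$ of the IBLT comes from writing the same information into all $k$ cells. One polynomial evaluation per cell lowers it to $n^{-(k^2-k-1)}$ at every load below the orientability threshold, and no design with $k$ fixed cells of the same size does better. For sets, the polynomial floor disappears once the key is no longer than its address.

The results are asymptotic, and the constants in the algebraic listing step grow quickly with $k$. We have not determined the exact exponent for $k<w/s<2k-1$, or the optimum for key-value pairs with $b\le ks$. It would also be useful to find fast listing for Theorem 3 when $t>k$, and explicit choices of the points and the injection in Theorem 4.
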